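\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,cite}

\title[]{On modular redundancy and the hazard rate order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\uno}{\mathbf{1}}
\newcommand{\Ts}{T_{\mathrm{sys}}}
\newcommand{\Tm}{T_{\mathrm{mod}}}
\newcommand{\Rs}{R_{\mathrm{sys}}}
\newcommand{\Rm}{R_{\mathrm{mod}}}
\newcommand{\hr}{\leqslant_{\mathrm{hr}}}

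\begin{abstract}
A system built from independent modules can be protected by connecting in parallel either copies of the whole system or copies of each module. By a classical principle of Barlow and Proschan, the second design is the more reliable. Boland and El-Neweihi conjectured in 1995 that, for $k$-out-of-$n$ systems with matching spares, it also has the smaller hazard rate. Singh and Singh proved this for identically distributed components, an assumption which is lost as soon as the components are replaced with distinct modules.

We prove the hazard rate inequality for independent modules with arbitrary lifetime distributions and matching spares, provided that the structure connecting the modules is Rayleigh, that is, the states of the modules are always pairwise negatively correlated given that the system works. This covers all $k$-out-of-$n$ structures.

Conversely, the inequality can hold for all modules, or even for all modules made of i.i.d.\ components, only if the minimal path sets of the structure are the bases of a matroid. The two conditions coincide, and so give a complete answer, for weighted voting structures, two-terminal networks, structures with at most five modules, and all their modular compositions. We also show that the Rayleigh condition becomes necessary when the spares may be grouped in unequal batches and the inequality is required of all subdivisions of the structure.
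\end{abstract}

\maketitle

\section{Introduction}

Let a system be partitioned into $r$ disjoint modules, indexed by $[r]=\{1,\ldots,r\}$, and let $\psi\colon\{0,1\}^r\to\{0,1\}$ be its \emph{organizing structure}, which gives the state of the system from the states of the modules. All structures in this paper are semicoherent, that is, nondecreasing and nonconstant. A \emph{path set} is a set $S\subseteq [r]$ with $\psi(S)=1$.\footnote{Subsets of $[r]$ are identified with their indicator vectors.} If the modules have lifetimes $T_1,\ldots,T_r$, then the system has lifetime
$$
\tau(T_1,\ldots,T_r) ~=~ \max_{S:\,\psi(S)=1}\ \min_{j\in S}\,T_j\, .
$$

Suppose that $m$ copies of every module are available, with independent lifetimes $T_{lj}$ ($l\in [m]$, $j\in [r]$). The spares are said to be \emph{matching} if the c.d.f.\ $F_j$ of $T_{lj}$ does not depend on $l$. Redundancy \emph{at system level} and redundancy \emph{at module level} produce the lifetimes
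\begin{equation}\label{eq:two}
\Ts ~=~ \max_{l}\,\tau(T_{l1},\ldots,T_{lr})\qquad\mbox{and}\qquad \Tm ~=~ \tau\big(\max_l T_{l1},\ldots,\max_l T_{lr}\big),
\end{equation}
respectively. The inequality $\Ts\leqslant\Tm$ is known as the Barlow--Proschan principle \cite{BarPro81}. It compares new systems. To know whether the second design is still the better one after both have survived to a given age, one needs the stronger relation
\begin{equation}\label{eq:hr}
\Ts ~\hr~ \Tm\, .
\end{equation}
Here $T\hr T'$ means that
$$
\Pr(T>t)\,\Pr(T'>u) ~\geqslant~ \Pr(T>u)\,\Pr(T'>t)\, ,\qquad t\leqslant u\, .
$$
When densities exist, this says that the hazard rate of $T'$ never exceeds that of $T$ (see \cite{ShaSha07}).

The study of (\ref{eq:hr}) was started by Boland and El-Neweihi \cite{BolElN95}. They proved it for series systems with matching spares, showed that it may fail when the spares do not match, and conjectured it for $k$-out-of-$n$ systems. Singh and Singh \cite{SinSin97} proved the conjecture, even in the likelihood ratio order, when all components and spares share one distribution, and the conjecture is often quoted in this form. Kochar, Mukerjee, and Samaniego \cite{KocMukSam99} treated the same case by comparing signatures. Many papers have since dealt with other stochastic orders, special distributions, and dependence; see, e.g., \cite{HazNan14,KuiHazFin17,MisDhaGup09,ZhaZhaLi15}, the study of multi-level redundancy in \cite{TorArrNav21}, and the recent overview in \cite{ModChoKun26}. To our knowledge, (\ref{eq:hr}) has not been established for general $k$-out-of-$n$ systems with arbitrary $F_1,\ldots,F_r$, and no combinatorial description of the structures that satisfy it has been given.

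Our starting point is the work of Marichal, Mathonet, and Spizzichino \cite{MarMatSpi15}. They expressed the signature of a system through the signatures of its modules and the multilinear extension of $\psi$, and they proposed using this formula for finer comparisons between the two levels of redundancy \cite[Section~4.1]{MarMatSpi15}. In their setting $\psi$ is fixed and the modules are arbitrary. This suggests the following question: \emph{for which $\psi$ does (\ref{eq:hr}) hold whatever the modules are?} Distinct modules usually have distinct lifetime distributions, so the results of \cite{KocMukSam99,SinSin97} do not apply here, even when all the components are i.i.d.

We obtain the following answers.
\begin{enumerate}
\item[1.] Relation (\ref{eq:hr}) holds for all $m$ and all $F_1,\ldots,F_r$ whenever $\psi$ satisfies the Rayleigh condition, a form of negative correlation given that the system works (Theorem~\ref{thm:main}). The spares may be matching or, more generally, $T_{lj}$ may have c.d.f.\ $F_j^{\alpha_l}$. In particular, the conjecture of Boland and El-Neweihi is true for independent components with arbitrary distributions (Corollary~\ref{cor:kofn}). These results are proved in Section~2.

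\item[2.] If (\ref{eq:hr}) holds for $m=2$ and all modules made of i.i.d.\ components, then the minimal path sets of $\psi$ are the bases of a matroid (Theorem~\ref{thm:matroid}). Moreover, the conclusion of Theorem~\ref{thm:main} holds for all subdivisions of $\psi$ if and only if $\psi$ is Rayleigh (Theorem~\ref{thm:subdiv}). These results are proved in Section~3.
\end{enumerate}

In Section~4 we deduce a complete answer for a large class of structures closed under modular composition (Theorem~\ref{thm:class}), and we discuss all-terminal networks. Section~5 summarizes what is settled and what is not.

\section{Modular redundancy in Rayleigh structures}

From now on the lifetimes $T_{lj}$ are independent and
$$
\Pr(T_{lj}\leqslant t) ~=~ F_j(t)^{\alpha_l}\, ,\qquad l\in [m],~j\in [r],
$$
where $\alpha_1,\ldots,\alpha_m$ are positive real numbers. Matching spares correspond to $\alpha_1=\cdots=\alpha_m=1$. An integer $\alpha_l$ means that the $l$-th copy of the system is built from parallel banks of $\alpha_l$ matching modules. Nothing is assumed about the inside of a module, whose components may be dependent.

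\begin{definition}
A structure $\psi$ has the \emph{redundancy property} if (\ref{eq:hr}) holds for all $m\geqslant 2$, all $\alpha_1,\ldots,\alpha_m>0$, and all $F_1,\ldots,F_r$. It has the \emph{duplication property} if (\ref{eq:hr}) holds for $m=2$, $\alpha_1=\alpha_2=1$, and all $F_1,\ldots,F_r$.
\end{definition}

Let $h=\widehat{\psi}$ be the multilinear extension, or reliability function, of $\psi$:
$$
h(\bfp) ~=~ \sum_{S\subseteq [r]}\psi(S)\,\prod_{j\in S}p_j\,\prod_{j\notin S}(1-p_j)\, .
$$
Powers of vectors are taken coordinatewise. For $\beta>0$ we set $h_\beta(\bfx)=h(\uno-\bfx^\beta)$. With $x_j=F_j(t)$ and $\alpha=\alpha_1+\cdots+\alpha_m$, the probabilities $\Pr(\Ts>t)$ and $\Pr(\Tm>t)$ are
\begin{equation}\label{eq:R}
\Rs(\bfx) ~=~ 1-\prod_{l=1}^m\big(1-h_{\alpha_l}(\bfx)\big)\qquad\mbox{and}\qquad \Rm(\bfx) ~=~ h_\alpha(\bfx)\, .
\end{equation}

We first show that, once the modules are arbitrary, the problem for i.i.d.\ components is the same as the problem for arbitrary distributions.

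\begin{proposition}\label{prop:red}
For fixed $\psi$ and $\alpha_1,\ldots,\alpha_m$, the following assertions are equivalent.
\begin{enumerate}
\item[(i)] Relation (\ref{eq:hr}) holds for all $F_1,\ldots,F_r$.
\item[(ii)] The function $G=\Rm/\Rs$ is nondecreasing in each variable on $(0,1)^r$.
\end{enumerate}
If $\alpha_1=\cdots=\alpha_m=1$, they are also equivalent to the following one.
\begin{enumerate}
\item[(iii)] Relation (\ref{eq:hr}) holds for all modules whose components are i.i.d.\ with one given continuous c.d.f.
\end{enumerate}
\end{proposition}

\begin{proof}
By continuity, (ii) is equivalent to the inequality
$$
\Rs(\bfx)\,\Rm(\bfx') ~\geqslant~ \Rs(\bfx')\,\Rm(\bfx)
$$
for all $\bfx\leqslant\bfx'$ in $[0,1]^r$. These pairs are exactly those of the form $x_j=F_j(t)$, $x'_j=F_j(u)$ with $t\leqslant u$. Hence (i) and (ii) are equivalent, and (iii) is a special case of (i).

Assume (iii), and denote the structures of the modules by $\chi_1,\ldots,\chi_r$. The common reliability $p$ of the components takes every value in $(0,1)$. Writing $\widehat{\chi}_j(p)$ for $\widehat{\chi}_j(p,\ldots,p)$, we see that $G(1-\widehat{\chi}_1(p),\ldots,1-\widehat{\chi}_r(p))$ is nonincreasing in $p$. Thus
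\begin{equation}\label{eq:curve}
\sum_{j=1}^r\partial_jG(\bfx)\,\widehat{\chi}_j'(1/2) ~\geqslant~ 0\, ,\qquad\mbox{where}\quad x_j=1-\widehat{\chi}_j(1/2)\, .
\end{equation}
Adding a new component in series or in parallel with a module changes the value $d=\widehat{\chi}(1/2)$ into $d/2$ or $(1+d)/2$. In both cases the new derivative at $1/2$ is at least half the old one. Starting from single components, we can therefore realize every point $\bfx\in (0,1)^r$ with dyadic coordinates.

Now replace the starting component of module $i$ with a majority structure on $2n+1$ components. At $1/2$ this structure has reliability $1/2$ and derivative $(2n+1)\binom{2n}{n}4^{-n}$. So $\bfx$ is unchanged, while $\widehat{\chi}_i'(1/2)\to\infty$ as $n\to\infty$. By (\ref{eq:curve}) we get $\partial_iG(\bfx)\geqslant 0$, and (ii) follows by density.
\end{proof}

\begin{remark}
One cannot prove (ii) by adding the spares one at a time. Already for $\psi=\max(z_1,z_2)$, a spare given to the first module alone multiplies the reliability by $(1-x_1^2x_2)/(1-x_1x_2)$. For $0<x_2<1$ this ratio equals $1$ at $x_1=0$ and at $x_1=1$ and is larger in between. Thus a single spare may increase the hazard rate.
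\end{remark}

Our hypothesis on $\psi$ is the following one. It is the Rayleigh condition for the family of path sets, in the terminology of \cite{Wag08}.

\begin{definition}
For distinct $i,j\in [r]$ and $a,b\in\{0,1\}$, let $h^{ab}$ denote the function $h$ with $p_i=a$ and $p_j=b$. The structure $\psi$ is \emph{Rayleigh} if, for all distinct $i,j$ and all values in $[0,1]$ of the other variables,
\begin{equation}\label{eq:ray}
h^{11}\,h^{00} ~\leqslant~ h^{10}\,h^{01}\, .
\end{equation}
\end{definition}

Since $h\,\partial_i\partial_jh-\partial_ih\,\partial_jh=h^{11}h^{00}-h^{10}h^{01}$, condition (\ref{eq:ray}) says that $\partial_i\partial_j\log h\leqslant 0$ on $(0,1)^r$. Equivalently, the states of two independent modules have nonpositive covariance given that the system works. A \emph{restriction} of $\psi$ is a nonconstant function obtained from $\psi$ by fixing some variables at $0$ or $1$. By definition, restrictions of Rayleigh structures are Rayleigh.

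Fix a position $i$ that is \emph{relevant}, i.e., on which $\psi$ depends, and put $E=[r]\setminus\{i\}$. We consider the families
$$
\mathcal{A}=\{S\subseteq E:\psi(S)=1\}\, ,\qquad \mathcal{B}=\{S\subseteq E:\psi(S)=0,~\psi(S\cup\{i\})=1\}\, ,
$$
the second of which is nonempty. For $\bfw\in (0,\infty)^E$ we write $\bfw^S=\prod_{j\in S}w_j$ and set
\begin{equation}\label{eq:v}
A(\bfw)=\sum_{S\in\mathcal{A}}\bfw^S,\qquad B(\bfw)=\sum_{S\in\mathcal{B}}\bfw^S,\qquad v(\bfw)=\frac{A(\bfw)}{B(\bfw)}\, .
\end{equation}
The variable $w_j$ stands for the odds $p_j/(1-p_j)=x_j^{-1}-1$. Let $H(\bfx)$ be the reliability of the system when module $i$ works and each module $j\in E$ has failed with probability $x_j$. Given that the system then works, module $i$ is critical with probability
$$
\kappa(\bfx) ~=~ \frac{B}{A+B} ~=~ \frac{1}{1+v(\bfx^{-1}-\uno)}\, .
$$
Neither $H$ nor $\kappa$ depends on $x_i$, and we have
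\begin{equation}\label{eq:factor}
h(\uno-\bfx) ~=~ H(\bfx)\,\big(1-x_i\,\kappa(\bfx)\big)\, .
\end{equation}

For $j\in E$, write $A=A_0+w_jA_1$ and $B=B_0+w_jB_1$, where the four coefficients do not involve $w_j$. Then (\ref{eq:ray}) becomes $(A_1+B_1)A_0\leqslant (A_0+B_0)A_1$, that is,
\begin{equation}\label{eq:ray2}
A_0\,B_1 ~\leqslant~ A_1\,B_0\, .
\end{equation}
Hence $\psi$ is Rayleigh if and only if, for every relevant $i$, the function $v$ is nondecreasing in each variable.

The key step is the following lemma, which turns this monotonicity into a rate of growth.

\begin{lemma}\label{lem:key}
If $\psi$ is Rayleigh and $i$ is relevant, then
\begin{equation}\label{eq:key}
\kappa(\bfx^s) ~\leqslant~ \kappa(\bfx)^s\, ,\qquad \bfx\in (0,1)^r,~s\geqslant 1\, .
\end{equation}
\end{lemma}

\begin{proof}
Consider the convex function $\eta(w)=(1+w)\log(1+w)$ on $[0,\infty)$ and the differential operator
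$$
D ~=~ \sum_{j\in E}\eta(w_j)\,\frac{\partial}{\partial w_j}\, .
$$
We prove by induction on $|E|$ that
\begin{equation}\label{eq:diff}
Dv ~\geqslant~ \eta(v)\qquad\mbox{on $(0,\infty)^E$}.
\end{equation}

Suppose first that $\mathcal{B}$ consists of a single set $K$. This includes the case $E=\varnothing$. For $j\in K$ we have $B_0=0$ and $B_1>0$, so $A_0=0$ by (\ref{eq:ray2}). Thus every member of $\mathcal{A}$ contains $K$. Conversely, if $K\subsetneq S\subseteq E$, then $\psi(S\cup\{i\})=1$ and $S\notin\mathcal{B}$, whence $S\in\mathcal{A}$. It follows that
$$
\log(1+v) ~=~ \sum_{j\in E\setminus K}\log(1+w_j)\, .
$$
Since $D\log(1+w_j)=\log(1+w_j)$, equality holds in (\ref{eq:diff}).

Suppose now that $|\mathcal{B}|\geqslant 2$. Then the set $E'$ of those $j\in E$ that belong to some but not all members of $\mathcal{B}$ is nonempty. Choose $S\in\mathcal{B}$ at random with probability $\bfw^S/B(\bfw)$. Let $X_j$ be the indicator of the event $j\in S$, and let $\pi_j(\bfw)$ be its mean. Differentiation gives $w_k\,\partial\pi_j/\partial w_k=\mathrm{Cov}(X_j,X_k)$. With $\mu_j=\eta(w_j)/w_j>0$ we obtain
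$$
\sum_{j\in E}\mu_j\,D\pi_j ~=~ \sum_{j,k\in E}\mu_j\,\mu_k\,\mathrm{Cov}(X_j,X_k) ~=~ \mathrm{Var}\Big(\sum_{j\in E}\mu_jX_j\Big) ~\geqslant~ 0\, .
$$
For $j\notin E'$ the function $\pi_j$ is constant. Hence, at any given point $\bfw$, there exists $j\in E'$ such that $D\pi_j\geqslant 0$.

For this $j$ both $B_0$ and $B_1$ are positive. So $i$ is relevant in the two restrictions of $\psi$ given by $z_j=0$ and $z_j=1$. Their functions (\ref{eq:v}) are $v_0=A_0/B_0$ and $v_1=A_1/B_1$, which do not involve $w_j$ and satisfy (\ref{eq:diff}) by induction. By (\ref{eq:ray2}) we have $v_0\leqslant v_1$. Since $\pi_j=w_jB_1/B$, we also have the identity
$$
v ~=~ (1-\pi_j)\,v_0+\pi_j\,v_1\, .
$$
Therefore, at the given point,
\begin{eqnarray*}
Dv &=& (1-\pi_j)\,Dv_0+\pi_j\,Dv_1+(v_1-v_0)\,D\pi_j\\
&\geqslant& (1-\pi_j)\,\eta(v_0)+\pi_j\,\eta(v_1) ~\geqslant~ \eta(v)\, ,
\end{eqnarray*}
which proves (\ref{eq:diff}).

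Finally, the curve $\bfw(s)=\bfx^{-s}-\uno$ satisfies $s\,w_j'(s)=\eta(w_j(s))$. For the function $u(s)=-\log\kappa(\bfx^s)=\log(1+v(\bfw(s)))$, inequality (\ref{eq:diff}) gives
$$
s\,u'(s) ~=~ \frac{Dv}{1+v}(\bfw(s)) ~\geqslant~ u(s)\, .
$$
Hence $u(s)/s$ is nondecreasing, and (\ref{eq:key}) follows.
\end{proof}

\begin{remark}
Selecting the variable of the induction by summing covariances is an idea of Feder and Mihail \cite{FedMih92}, who used it to prove negative association for balanced matroids. Inequality (\ref{eq:key}) is a conditional counterpart of the classical inequality $h(\bfp^s)\leqslant h(\bfp)^s$, which underlies the closure of the IFRA class under coherent systems \cite{BarPro81,BirEsaMar66}. Equality holds in (\ref{eq:key}) for parallel structures.
\end{remark}

We can now prove our main theorem.

\begin{theorem}\label{thm:main}
Every Rayleigh structure has the redundancy property. That is, if $\psi$ is Rayleigh and the lifetimes $T_{lj}$ are independent with c.d.f.\ $F_j^{\alpha_l}$, where $F_1,\ldots,F_r$ and $\alpha_1,\ldots,\alpha_m>0$ are arbitrary, then $\Ts\hr\Tm$.
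\end{theorem}

\begin{proof}
By Proposition~\ref{prop:red} we must show that, for every $i$ and every $\bfx\in (0,1)^r$,
\begin{equation}\label{eq:cause}
-\frac{\partial}{\partial x_i}\log\Rm ~\leqslant~ -\frac{\partial}{\partial x_i}\log\Rs\, .
\end{equation}
Both sides vanish if $i$ is not relevant, so assume that it is. For $\beta>0$ define $c(\beta)>0$ by
$$
\frac{1}{1+c(\beta)} ~=~ x_i^\beta\,\kappa(\bfx^\beta)\, .
$$
By (\ref{eq:factor}) we have $h_\beta(\bfx)=H(\bfx^\beta)\,(1-x_i^\beta\kappa(\bfx^\beta))$. Since $H\leqslant 1$, this yields
\begin{equation}\label{eq:logder}
-x_i\,\frac{\partial}{\partial x_i}\log h_\beta ~=~ \frac{\beta}{c(\beta)}\qquad\mbox{and}\qquad \frac{h_\beta}{1-h_\beta} ~\leqslant~ c(\beta)\, .
\end{equation}
For $l\in [m]$ put
$$
\theta_l=\frac{\alpha_l}{\alpha}\, ,\qquad f_l=\frac{h_{\alpha_l}}{1-h_{\alpha_l}}\, ,\qquad t_l=\frac{f_l}{c(\alpha_l)}\in (0,1]\, .
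$$
From (\ref{eq:R}) and (\ref{eq:logder}) we get
$$
-x_i\,\frac{\partial}{\partial x_i}\log\Rm ~=~ \frac{\alpha}{c(\alpha)}\, ,\qquad
-x_i\,\frac{\partial}{\partial x_i}\log\Rs ~=~ \frac{\alpha\,\sum_l\theta_l\,t_l}{\prod_l(1+f_l)-1}\, .
$$
Thus (\ref{eq:cause}) amounts to
\begin{equation}\label{eq:goal}
\prod_{l=1}^m(1+f_l) ~\leqslant~ 1+c(\alpha)\,\sum_{l=1}^m\theta_l\,t_l\, .
\end{equation}

Lemma~\ref{lem:key}, applied at $\bfx^{\alpha_l}$ with $s=1/\theta_l$, gives $(1+c(\alpha_l))^{1/\theta_l}\leqslant 1+c(\alpha)$. The function $y\mapsto (1+y)^{1/\theta_l}-1$ is convex and vanishes at $0$, and $f_l=t_l\,c(\alpha_l)$. Hence
$$
(1+f_l)^{1/\theta_l}-1 ~\leqslant~ t_l\,\big((1+c(\alpha_l))^{1/\theta_l}-1\big) ~\leqslant~ t_l\,c(\alpha)\, .
$$
Since $\sum_l\theta_l=1$, the inequality between weighted geometric and arithmetic means gives
$$
\prod_{l=1}^m(1+f_l) ~\leqslant~ \sum_{l=1}^m\theta_l\,(1+f_l)^{1/\theta_l} ~\leqslant~ \sum_{l=1}^m\theta_l\,\big(1+t_l\,c(\alpha)\big)\, ,
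$$
which is (\ref{eq:goal}).
\end{proof}

\begin{remark}
If the $F_j$ have densities, a design with reliability $R$ has hazard rate $\sum_iF_i'(t)\,(-\partial_i\log R)$. The $i$-th term is the rate of system failures caused by a copy of module $i$. By (\ref{eq:cause}), the comparison in Theorem~\ref{thm:main} holds for each of these rates separately.
\end{remark}

We end this section with a family of Rayleigh structures. We call $\psi$ a \emph{quota structure} if, for some numbering of the modules and some integers $k_1,\ldots,k_r$, its path sets are the sets $S$ such that
\begin{equation}\label{eq:quota}
|S\cap [l]| ~\geqslant~ k_l\, ,\qquad l=1,\ldots,r\, .
\end{equation}
The $k$-out-of-$r$ structure\footnote{Here a $k$-out-of-$r$ system works if and only if at least $k$ modules work. In \cite{MarMatSpi15} the parameter counts failures instead, which gives the same family of structures.} is the case $k_1=\cdots=k_{r-1}=0$, $k_r=k$. For this case the next proposition is well known (see \cite[Proposition~3.6]{Wag08}). The general case follows from a standard total positivity argument.

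\begin{proposition}\label{prop:quota}
Every quota structure is Rayleigh.
\end{proposition}

\begin{proof}
Let $i<j$. Let $Z_1,\ldots,Z_r$ be the independent states of the modules, with $Z_i=a$ and $Z_j=b$ fixed. For $n\in\mathbb{Z}$ put
\begin{eqnarray*}
f_a(n) &=& \Pr\big(Z_1+\cdots+Z_{j-1}=n\mbox{ and (\ref{eq:quota}) holds for all $l<j$}\big),\\
g(n) &=& \Pr\big(n+Z_{j+1}+\cdots+Z_l\geqslant k_l\mbox{ for all $l\geqslant j$}\big),
\end{eqnarray*}
so that $h^{ab}=\sum_nf_a(n)\,g(n+b)$. Define $f(n)$ like $f_a(n)$, with $i$ in place of $j$.

Convolution with a distribution on two consecutive integers and multiplication by the indicator of a half-line both preserve log-concavity without internal zeros. Applied in the variable $n$, they also preserve total positivity of order two of a kernel in $(a,n)$ (see \cite{Kar68}). The sequences $f$ and $g$ are built by these operations from a point mass and from the indicator of a half-line, respectively, so they are log-concave without internal zeros. In particular the kernel $f(n-a)$ is totally positive of order two. So is $f_a(n)$, which is obtained from it by the same operations. By the Cauchy--Binet formula,
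$$
h^{00}h^{11}-h^{01}h^{10} ~=~ \sum_{n<n'}\big(f_0(n)f_1(n')-f_0(n')f_1(n)\big)\big(g(n)g(n'+1)-g(n')g(n+1)\big).
$$
In each term the first factor is nonnegative and the second is nonpositive.
\end{proof}

\begin{corollary}\label{cor:kofn}
In a $k$-out-of-$r$ system of independent modules with arbitrary lifetime distributions, and with any number $m$ of independent matching copies of each module, we have $\Ts\hr\Tm$.
\end{corollary}

\section{Necessary conditions on the organizing structure}

We now turn to the converse problem. We refer to \cite{Oxl11} for matroids. Recall that a nonempty family $\mathcal{I}$ of subsets of $[r]$, closed under taking subsets, is the family of independent sets of a matroid if and only if, for every $W\subseteq [r]$, the maximal members of $\mathcal{I}$ contained in $W$ all have the same size.

\begin{definition}
A structure is \emph{matroidal} if its minimal path sets are the bases of a matroid.
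\end{definition}

The link between the Rayleigh condition and matroids is known (see \cite[Section~4]{Wag08}). The next theorem shows that the duplication property alone forces a matroid. By Proposition~\ref{prop:red}, it suffices to assume this property for modules made of i.i.d.\ components.

\begin{theorem}\label{thm:matroid}
Every structure with the duplication property is matroidal.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:red} and continuity, the function
$$
\Gamma(\bfp) ~=~ \frac{h(2\bfp-\bfp^2)}{h(\bfp)\,(2-h(\bfp))}
$$
is nonincreasing on $\{\bfp\in [0,1]^r:h(\bfp)>0\}$. In particular, every restriction of $\psi$ has the duplication property.

Let $K$ and $K'$ be minimal path sets and let $0<\delta<\varepsilon<1$. Let $\bfp$ be equal to $\delta$ on $K$ and to $0$ elsewhere. Let $\bfp'$ be equal to $\varepsilon$ on $K'$, to $\delta$ on $K\setminus K'$, and to $0$ elsewhere. Then $\bfp\leqslant\bfp'$, and hence
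$$
\frac{(2-\delta)^{|K|}}{2-\delta^{|K|}} ~=~ \Gamma(\bfp) ~\geqslant~ \Gamma(\bfp')\, .
$$
Letting $\delta\to 0$, we obtain
$$
2^{|K|-1} ~\geqslant~ \frac{(2-\varepsilon)^{|K'|}}{2-\varepsilon^{|K'|}}\, .
$$
Letting $\varepsilon\to 0$, we get $|K|\geqslant |K'|$. By symmetry all minimal path sets of $\psi$ have the same size, and the same is true for each restriction of $\psi$.

Now let $\mathcal{I}$ be the family of complements of path sets, and let $W\subseteq [r]$. If $W\in\mathcal{I}$, then $W$ is the only maximal member of $\mathcal{I}$ contained in $W$. Otherwise, fixing the variables outside $W$ at $1$ defines a restriction of $\psi$. The maximal members of $\mathcal{I}$ contained in $W$ are the complements in $W$ of its minimal path sets, so they have the same size. Thus $\mathcal{I}$ defines a matroid, and the minimal path sets of $\psi$ are the bases of the dual matroid.
\end{proof}

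To see how close the Rayleigh condition is to being necessary, we use an operation which corresponds, in a network whose nodes must all stay connected, to inserting new nodes along a link. For matroids it is known as series extension.

\begin{definition}
Let $j\in [r]$ and $L\geqslant 1$. The \emph{subdivision} $\psi^{j,L}$ is obtained from $\psi$ by replacing position $j$ with $L$ new positions. It equals $\psi$ with $z_j=1$ if all the new positions work, it equals $\psi$ with $z_j=0$ if exactly one of them has failed, and it equals $0$ otherwise.
\end{definition}

Note that $\psi^{j,1}=\psi$. Let $i\neq j$ be relevant, and let $W_1,\ldots,W_L$ be the odds of the new positions. In passing to $\psi^{j,L}$, the polynomial $A=A_0+w_jA_1$ is replaced with $W_1\cdots W_L\,(A_1+A_0\sum_kW_k^{-1})$, and similarly for $B$. Hence the function (\ref{eq:v}) of the subdivision is
\begin{equation}\label{eq:vsub}
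\widetilde{v} ~=~ v(\bfw)\, ,\qquad\mbox{where}\quad w_j ~=~ \big(W_1^{-1}+\cdots+W_L^{-1}\big)^{-1}.
\end{equation}

We also need a boundary case of (\ref{eq:logder}). If neither $A$ nor $B$ is the zero polynomial, then $h_\beta$ remains positive at $x_i=1$. So both sides of (\ref{eq:cause}) extend continuously to $x_i=1$, and there we have
\begin{equation}\label{eq:bdry}
-\frac{\partial}{\partial x_i}\log h_\beta ~=~ \frac{\beta}{v(\bfx^{-\beta}-\uno)}\, .
\end{equation}

\begin{theorem}\label{thm:subdiv}
For every structure $\psi$, the following assertions are equivalent.
\begin{enumerate}
\item[(i)] $\psi$ is Rayleigh.
\item[(ii)] Every subdivision of $\psi$ has the redundancy property.
\item[(iii)] Every subdivision of $\psi$ satisfies (\ref{eq:hr}) for all lifetime distributions whenever $m=2$ and $(\alpha_1,\alpha_2)=(a,1)$ with $a$ a positive integer.
\end{enumerate}
\end{theorem}

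\begin{proof}
Assume (i). By (\ref{eq:vsub}), the function $\widetilde{v}$ is nondecreasing in each variable for every relevant $i\neq j$. So $\psi^{j,L}$ satisfies (\ref{eq:ray}) for every pair that contains an old position, the case of an irrelevant position being trivial. For two new positions we have $h^{00}=0$. Hence $\psi^{j,L}$ is Rayleigh, and (ii) follows from Theorem~\ref{thm:main}. Clearly (ii) implies (iii).

Assume (iii) and fix distinct $i,j$ and a point $\bfw$. We must prove (\ref{eq:ray2}), and we may suppose that neither $A$ nor $B$ is zero. Take $L\geqslant 3$. In this paragraph $h_\beta$, $\Rs$, and $D$ refer to $\psi^{j,L}$. The substitution $\bfx\mapsto\bfx^{1/a}$ and Proposition~\ref{prop:red} show that (\ref{eq:cause}) holds for $(\alpha_1,\alpha_2)=(1,\varepsilon)$, where $\varepsilon=1/a$. Fix $\bfx$ with $x_i=1$ and all other coordinates in $(0,1)$. Every path set of $\psi^{j,L}$ has at least two elements, so its reliability function has no monomial of degree less than $2$. It follows that $h_\varepsilon$ and $\partial h_\varepsilon/\partial x_i$ are $O(\varepsilon^2)$. Since $\Rs=h_1+h_\varepsilon-h_1h_\varepsilon$, relations (\ref{eq:cause}) and (\ref{eq:bdry}) give
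$$
\frac{1+\varepsilon}{\widetilde{v}(\bfx^{-1-\varepsilon}-\uno)} ~\leqslant~ \frac{1}{\widetilde{v}(\bfx^{-1}-\uno)}+O(\varepsilon^2)\, .
$$
Comparing the terms of first order as $a\to\infty$, we obtain $D\widetilde{v}\geqslant\widetilde{v}$ for all positive odds.

We apply this inequality with $W_1=\cdots=W_L=Lw_j$. By (\ref{eq:vsub}) it reads
$$
\frac{\eta(Lw_j)}{L}\,\frac{\partial v}{\partial w_j}(\bfw)+\sum_{k\neq i,j}\eta(w_k)\,\frac{\partial v}{\partial w_k}(\bfw) ~\geqslant~ v(\bfw)\, .
$$
Only the factor $\eta(Lw_j)/L$ depends on $L$, and it tends to infinity with $L$. Therefore $\partial v/\partial w_j\geqslant 0$, which is (\ref{eq:ray2}).
\end{proof}

Subdivisions also show that the converse of Theorem~\ref{thm:matroid} is false in general.

\begin{example}\label{ex:S8}
We use the matroid of Seymour and Welsh \cite{SeyWel75}. Its eight elements are the vectors
$$
i=e_1,\qquad j=e_2+e_3+e_4,\qquad e_k\quad\mbox{and}\quad e_1+e_k\quad (k=2,3,4)
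$$
of $\mathbb{F}_2^4$. Let $\psi(S)=1$ if and only if $S$ spans $\mathbb{F}_2^4$. There are $12$ bases containing both $i$ and $j$, $8$ containing only $i$, $16$ containing only $j$, and $12$ containing neither. Suppose that $w_j\sim t\varepsilon$ and that all other odds are $\sim\varepsilon$ as $\varepsilon\to 0$. The terms of lowest degree in $A$ and $B$ give
$$
v ~\sim~ \varepsilon\,\gamma(t)\, ,\qquad\mbox{where}\quad\gamma(t)=\frac{12+16t}{8+12t}\, .
$$
The structure $\psi^{j,L}$ is matroidal. Assume that it has the duplication property. Since $\Rs=h_1(2-h_1)$, we have $-\partial_i\log\Rs\leqslant -\partial_i\log h_1$, and (\ref{eq:cause}) and (\ref{eq:bdry}) imply
$$
\widetilde{v}(\bfx^{-2}-\uno) ~\geqslant~ 2\,\widetilde{v}(\bfx^{-1}-\uno)\, .
$$
Give odds $1$ to the new positions and odds $1/L$ to the old positions other than $i$. Passing from $\bfx$ to $\bfx^2$ changes these odds into $3$ and $2/L+1/L^2$. By (\ref{eq:vsub}), as $L\to\infty$ the left-hand side is asymptotic to $(2/L)\,\gamma(3/2)$ and the right-hand side to $(2/L)\,\gamma(1)$. But $\gamma(3/2)=18/13<7/5=\gamma(1)$. Hence $\psi^{j,L}$ does not have the duplication property when $L$ is large.
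\end{example}

\section{Applications and interpretations}

We have proved the implications
\begin{equation}\label{eq:chain}
\mbox{Rayleigh}~\Rightarrow~\mbox{redundancy property}~\Rightarrow~\mbox{duplication property}~\Rightarrow~\mbox{matroidal}.
\end{equation}
We first show that they are equivalences for many of the structures met in practice. We then consider all-terminal networks and stronger stochastic orders.

\subsection{A complete answer for usual structures}

A structure is \emph{regular} if its positions can be numbered so that a path set remains a path set when one of its elements is replaced with a smaller element outside it. Every weighted voting structure, in which the system works when the total weight of the working modules reaches a threshold, is regular. A \emph{two-terminal network} is the structure on the edges of an undirected graph that works when two given vertices are joined by working edges.

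\begin{theorem}\label{thm:class}
Let $\psi$ be obtained by repeated modular composition from regular structures, two-terminal networks, and structures with at most five positions. Then the four conditions in (\ref{eq:chain}) are equivalent for $\psi$. Moreover:
\begin{enumerate}
\item[(a)] a regular structure satisfies them if and only if it is a quota structure;
\item[(b)] a two-terminal network satisfies them if and only if, apart from irrelevant edges, it is a series connection of banks of parallel edges.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal{K}$ be the class of structures that are either Rayleigh or not matroidal. We show that $\mathcal{K}$ contains the three basic families and is closed under modular composition. We use two simple facts. First, a series connection of Rayleigh structures on disjoint sets is Rayleigh, because $\log h$ is then a sum. Second, any two bases of a matroid are linked by a sequence of bases in which each step exchanges one element.

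Let $\psi$ be regular and matroidal. By successively extending maximal independent subsets of $\{r\},\{r-1,r\},\ldots,[r]$, we obtain a basis $K$ that minimizes all the numbers $k_l=|K\cap [l]|$ simultaneously. Every path set then satisfies (\ref{eq:quota}). Conversely, let $S$ satisfy (\ref{eq:quota}). For each $n\leqslant |K|$, the $n$-th smallest element of $S$ is at most the $n$-th smallest element of $K$. Replacing the elements of $K$ by these elements of $S$, in increasing order, and using regularity, we see that $S$ contains a path set. So $\psi$ is a quota structure, and it is Rayleigh by Proposition~\ref{prop:quota}. This also proves (a).

In a two-terminal network the minimal path sets are the simple paths between the terminals. If two of them differ by the exchange of one edge, then their symmetric difference consists of two edges and has even degree at every vertex, so these edges are parallel. If the network is matroidal, all the paths therefore agree up to parallel edges. The network is then of the form described in (b), and such a network is Rayleigh. This also proves (b).

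Every matroid is built from its $3$-connected minors by direct sums and $2$-sums, and every $3$-connected matroid with at most five elements is uniform \cite[Chapter~8]{Oxl11}. Wagner \cite[Section~5]{Wag08} proved that the family of spanning sets of a uniform matroid is Rayleigh and that this property is preserved by $2$-sums. Direct sums correspond to series connections. Hence matroidal structures with at most five positions are Rayleigh.

For modular composition it suffices to substitute one module at a time. Let $\phi(\bfy,\bfz)=\psi(\chi(\bfy),\bfz)$ be matroidal, with $\psi,\chi\in\mathcal{K}$. We may assume that the first position of $\psi$ is relevant, since otherwise $\phi$ and $\psi$ differ only by irrelevant variables. Then $\psi$ and $\chi$ are restrictions of $\phi$, up to renaming. Restrictions correspond to deletions and contractions, so $\psi$ and $\chi$ are matroidal and hence Rayleigh. Let $\rho$ be the common size of the minimal path sets of $\chi$.

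If $\rho=1$, then $\chi$ is a parallel structure, apart from irrelevant variables. For a pair of positions of $\phi$ that are not both in the module, the inequality $\partial_i\partial_j\log\widehat{\phi}\leqslant 0$ follows from the chain rule. For two relevant positions in the module, we have $h^{11}=h^{10}=h^{01}\geqslant h^{00}$. So $\phi$ is Rayleigh.

If $\rho\geqslant 2$, observe that every minimal path set of $\phi$ has either $0$ or $\rho$ elements in the module, and that the value $\rho$ occurs. An exchange alters this number by at most one, so the number is always $\rho$. Thus $\phi(\bfy,\bfz)=\chi(\bfy)\,\psi(1,\bfz)$, where the second factor is constant or Rayleigh. Again $\phi$ is Rayleigh.
\end{proof}

\begin{example}
Up to relabeling there are $5$, $20$, and $180$ structures with $3$, $4$, and $5$ positions, all relevant (see \cite{NavRub10}). By Theorem~\ref{thm:class}, those with the duplication property correspond to the matroids without loops. There are $4$, $8$, $17$, and $38$ matroids on $2$, $3$, $4$, and $5$ elements \cite{Oxl11}, so exactly $4$, $9$, and $21$ of these structures have the property. The only exception with three positions is $\max(z_1,z_2z_3)$. The bridge structure also fails, since it has minimal path sets of sizes $2$ and $3$.
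\end{example}

\subsection{On all-terminal networks}

The \emph{all-terminal structure} of a connected graph with at least two vertices works when the working edges connect all the vertices. It is always matroidal, its minimal path sets being the spanning trees, and its subdivisions are obtained by subdividing an edge. It is Rayleigh for series-parallel graphs \cite{SemWel08,Wag08}.

For a plane graph, the complements of the connected spanning subgraphs are the forests of the dual graph. Taking complements inverts the odds and preserves covariances. So the all-terminal structure is Rayleigh exactly when the edges of a random forest of the dual graph, chosen with probability proportional to the product of its edge weights, have nonpositive pairwise covariances for all positive weights. Theorems~\ref{thm:main} and~\ref{thm:subdiv} now give the following result.

\begin{corollary}\label{cor:net}
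The all-terminal structure of every series-parallel graph has the redundancy property. The same is true of every connected planar graph if and only if the edges of a weighted random forest have nonpositive pairwise covariances in every planar graph and for all positive weights.
\end{corollary}

Negative correlation for random forests was conjectured in \cite{GriWin04,Kah00} and is the subject of the recent preprint \cite{Forests26}. None of our results depends on it, but by Corollary~\ref{cor:net} its weighted form yields (\ref{eq:hr}) for all planar networks.

\subsection{On stronger stochastic orders}

For identically distributed components, the result of \cite{SinSin97} holds in the likelihood ratio order. This does not extend to arbitrary distributions, even for two matching copies.

\begin{example}
Suppose that $\psi$ has a minimal path set $K$ with at least two elements, say $1$ and $2$. Choose the distributions so that, on some time interval, $F_j=1$ for $j\notin K$, $F_j=0$ for $j\in K\setminus\{1,2\}$, $F_1=1/2$, and $x=F_2(t)$ increases from $0$ to $1$. On this interval,
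$$
\frac{\Pr(\Tm\leqslant t)}{\Pr(\Ts\leqslant t)} ~=~ \frac{1+3x^2}{(1+x)^2}\, .
$$
This ratio takes the values $1$, $3/4$, and $1$ at $x=0$, $1/3$, and $1$. Hence $\Ts$ and $\Tm$ are not comparable in the reversed hazard rate order, and so not in the likelihood ratio order either.
\end{example}

\section{Conclusion}

We have asked for which organizing structures redundancy at module level has a smaller hazard rate than redundancy at system level, whatever the independent modules are. For matching spares the question is the same for i.i.d.\ components and for arbitrary lifetime distributions (Proposition~\ref{prop:red}). The answer is positive for all Rayleigh structures (Theorem~\ref{thm:main}), which removes the assumption of identical distributions from the $k$-out-of-$n$ case, and it is negative for all structures that are not matroidal (Theorem~\ref{thm:matroid}). Together these results decide the question for the class of Theorem~\ref{thm:class}. For the redundancy property of all subdivisions, the Rayleigh condition is exact (Theorem~\ref{thm:subdiv}).

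We have not classified the individual structures that are matroidal without being Rayleigh. Example~\ref{ex:S8} shows that some of them fail the duplication property. In particular, we do not know whether this property holds for the all-terminal structure of every graph.

\end{document}
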